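# The cost of not knowing the 'good' observations in the Least Trimmed Squares model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Least Trimmed Squares (LTS) estimator is maximum likelihood in a model where $h$ 'good' observations are normal and the 'outliers' lie outside their range. To first order, it is known to behave as the infeasible average of the 'good' observations. We ask how close to that average any estimator can come. We study the location-scale model with $h$ known, the proportion of 'good' observations bounded below by a constant above one half, and a diverging number of 'outliers'. The smallest worst-case probability of missing the infeasible average by more than $2t\sigma(2\log h)^{1/2}/h$ converges to $2^{-\lceil 2t\rceil}$, for $2t$ positive and not an integer. This limit is attained by LTS with $h-\lceil 2t\rceil-1$ observations, and never by the maximum likelihood estimator. In terms of worst-case mean squared error, maximum likelihood wastes asymptotically $48\log h$ observations. Trimming five more reduces this to $14\log h$, and every translation equivariant estimator wastes at least $6.5\log h$. We also find the leading size distortion of the LTS t-test.

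*Keywords:* Deficiency, Extreme values, LTS, Maximum likelihood, Minimax, Outliers, Second order efficiency.

## 1 Introduction

The LTS estimator of Rousseeuw (1984) is least squares on the best fitting sub-sample of a chosen size $h$. Berenguer-Rico, Johansen and Nielsen (2023), henceforth BJN, found a model in which it is maximum likelihood. The model has $h$ normal 'good' errors, and its 'outliers' are attached to the two ends of the realized range of those errors. For the location-scale case, BJN show that LTS has the limit distribution of the infeasible average of the 'good' observations. To first order, then, it costs nothing not to know which observations are 'good'.

We ask what the cost is at the next order, and whether maximum likelihood makes it as small as possible. The question has practical content. In the simulations of BJN, a nominal 5% LTS test can reject 11% of the time with 400 observations, although the model is correct.

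We answer it in the location-scale model with known $h$, where $h/n\ge\lambda>1/2$ and $n-h\to\infty$. Let $m$ be the $1-1/h$ normal quantile. The natural unit for the distance to the infeasible average is $2m\sigma/h$. For a tolerance of $t$ units, with $2t$ not an integer, the minimax probability of missing the infeasible average converges to $2^{-\lceil2t\rceil}$. The minimax estimator is LTS, but with sub-sample size $h-\lceil2t\rceil-1$. The maximum likelihood estimator has worst-case limit $2^{-\lfloor t\rfloor}$, which is larger for every such $t$.

The reason is that a normal sample is lopsided. An 'outlier' just beyond the shorter end of the 'good' range is nearer to the centre than the 'good' observation at the longer end, so LTS exchanges the two. The number of exchanges is the length of a run of coin tosses. A little extra trimming usually absorbs the run.

The cost can also be counted in observations. In the worst case, the maximum likelihood estimator has the mean squared error of an average of about $h-48\log h$ clean observations. For LTS with sub-sample size $h-5$, the constant is 14. No translation equivariant estimator has a constant below 6.5. The order $\log h$ is therefore exact, but we do not determine the best constant for squared error.

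The theory for this model has so far been of first order. BJN show that the position of the 'good' block in the ordered sample is estimated with error $o_P(h^\eta)$ for every $\eta>0$. Berenguer-Rico and Nielsen (2023) extend the first order equivalence to regression with leverage, under more general distributional assumptions than those used here. Klooster and Nielsen (2025) study M-estimators under related contamination. For i.i.d. data, Butler (1982) gives the first order theory of LTS, and Gribkova and Helmers (2011) give second order approximations for lightly trimmed sums. Our two criteria are borrowed. Minimizing the worst-case probability of exceeding a tolerance goes back to Huber (1968), and counting lost observations to Hodges and Lehmann (1970). The lower bounds compare neighbouring hypotheses, in the spirit of Ziv and Zakai (1969).

The model and the estimators are described in §2. The minimax theorem is in §3. Mean squared error and inference are treated in §4. §5 extends the expansion of LTS to bounded regressors, and §6 concludes. Appendix A analyzes the LTS estimators and Appendix B proves the lower bounds.

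*Notation:* $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Theorem and table numbers in BJN refer to their version of 19 September 2021.

## 2 The LTS model and the estimators

**Model 2.1** (LTS location-scale model). *Let $y_i=\mu+\sigma\varepsilon_i$ for $i=1,\dots,n$, and let $\zeta$ be an $h$-subset of $1,\dots,n$. For $i\in\zeta$, the $\varepsilon_i$ are i.i.d. $\mathsf N(0,1)$. For $j\notin\zeta$,*
$$\varepsilon_j=(\max_{i\in\zeta}\varepsilon_i+\xi_j)1_{(\xi_j>0)}+(\min_{i\in\zeta}\varepsilon_i+\xi_j)1_{(\xi_j<0)}.$$
*The $\xi_j$ are independent of each other and of the 'good' errors, with distribution functions $\mathsf G_j$ that are continuous at zero.*

For given $n,h$, let $\mathcal P_n$ be the family obtained by varying $\mu,\sigma,\zeta$ and the $\mathsf G_j$. Let $\delta$ be the number of negative $\xi_j$. The 'good' observations are then $y_{(\delta+1)},\dots,y_{(\delta+h)}$. Their average is denoted $\bar y_\zeta$.

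For a fixed integer $q\ge0$, let $\hat\mu_q$ and $\hat\sigma_q^2$ be the mean and variance, with divisor $h-q$, of the block of $h-q$ consecutive order statistics with the smallest variance. If several blocks qualify, take the leftmost. This is LTS with $q$ extra observations trimmed. When there are no tied observations, $\hat\mu_0$ is maximum likelihood (BJN, Theorem 4.1).

## 3 Distance to the infeasible estimator

### 3.1 Sequence of data generating processes

**Assumption 3.1.** *As $n\to\infty$, $h=h_n$ satisfies $n-h\to\infty$ and $h/n\ge\lambda$ for a fixed $\lambda>1/2$.*

Define $m$ by $h\bar\Phi(m)=1$, so that $m^2/\log h\to2$. The extreme 'good' errors are near $\pm m$. Moving a block of $h$ order statistics by one position from the 'good' block therefore changes its mean by about $2m\sigma/h$. For an estimator $\tilde\mu$, define
$$Z(\tilde\mu)=\frac{h(\tilde\mu-\bar y_\zeta)}{2m\sigma}.$$

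Two types of sequence will serve as extreme cases.

**Definition 3.1.** *A sequence $\mathsf P_n\in\mathcal P_n$ is* crowded *if, for each $\epsilon>0$, the numbers of $\xi_j$ in $(0,\epsilon/m)$ and in $(-\epsilon/m,0)$ both diverge in probability. It is* separated *if $m\min_j|\xi_j|$ diverges in probability.*

**Example 3.1.** Suppose the $\xi_j$ have a common, fixed density that is positive and continuous at zero, and that $(n-h)/m\to\infty$. Then the sequence is crowded. This covers DGP1 of BJN. Taking $\xi_j$ uniform on $[-1/n,1/n]$ shows that crowded sequences without ties exist whenever $n-h\to\infty$.

### 3.2 Expansion of the LTS estimators

Order the 'good' errors by absolute value, $a_1>a_2>\cdots$, and let $s_1,s_2,\dots$ be their signs. The signs are independent fair coin tosses, which we extend to an infinite sequence. Let $N$ be the length of the first run of equal signs, so that $\mathsf P(N\ge j)=2^{1-j}$ for $j\ge1$. Define
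$$D_q=\begin{cases}-\frac12\sum_{i=1}^q s_i&\text{if }N<q,\\[2pt]-s_1(N-q/2)&\text{if }N\ge q.\end{cases}$$

**Theorem 3.1.** *Consider Model 2.1 under Assumption 3.1, and fix $q\ge0$.*

*(a) For every sequence, $|Z(\hat\mu_q)|\le|D_q|+o_P(1)$.*

*(b) For a crowded sequence, $Z(\hat\mu_q)=D_q+o_P(1)$.*

*(c) For a separated sequence, $Z(\hat\mu_q)=-\frac12\sum_{i=1}^qs_i+o_P(1)$.*

*(d) If $q\ge2$ and $q/2-1<t<q/2$, then $\mathsf P\{|Z(\hat\mu_q)|>t\}\to2^{1-q}$ for every sequence.*

For $q=0$, the proof shows that the LTS block is $O_P(1)$ positions from the 'good' block. In a crowded sequence, the displacement takes each of the values $\pm j$ with limiting probability $2^{-j-1}$, for $j\ge1$. In particular, the probability of no displacement vanishes.

### 3.3 The main result

We now compare LTS with all measurable estimators.

**Theorem 3.2.** *Consider Model 2.1 under Assumption 3.1. Let $t>0$ with $2t$ not an integer, and put $R=\lceil2t\rceil$. Then*
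$$\inf_{\tilde\mu}\ \sup_{\mathsf P\in\mathcal P_n}\mathsf P\{|Z(\tilde\mu)|>t\}\to2^{-R}.$$
*The limit is attained by $\hat\mu_{R+1}$, for which the probability converges to $2^{-R}$ uniformly over $\mathcal P_n$. In contrast,*
$$\sup_{\mathsf P\in\mathcal P_n}\mathsf P\{|Z(\hat\mu_0)|>t\}\to2^{-\lfloor t\rfloor}.$$

Thus each of $\hat\mu_2,\hat\mu_3,\dots$ solves a minimax problem, while $\hat\mu_0$ solves none of them. The lower bound persists if the estimator may use the true $\mu$ and $\sigma$. The least favourable 'outliers' come in blocks of $R$, each block imitating the $R$ largest values of a normal sample.

The case $R=1$ has a consequence for classification.

**Corollary 3.3.** *Under the same assumptions, the largest worst-case probability of finding $\zeta$ exactly converges to $1/2$. It is attained by taking the LTS block of size $h-2$ and adding the nearest observation on each side. For the LTS block of size $h$, the worst-case probability converges to zero.*

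## 4 Mean squared error and inference

### 4.1 The number of observations lost

An average of $h-\Delta$ clean observations has variance close to $\sigma^2(h+\Delta)/h^2$ when $\Delta$ is small relative to $h$. We therefore define the deficiency of an estimator as
$$\Delta(\tilde\mu)=h^2\,\mathsf E(\tilde\mu-\mu)^2/\sigma^2-h.$$
The vector with entries $y_i-\bar y_\zeta$, $i\le n$, is a function of the centred 'good' errors and the $\xi_j$. It is therefore independent of $\bar y_\zeta$. For a translation equivariant estimator, $\tilde\mu-\bar y_\zeta$ is a function of that vector. This gives the exact identity
$$\Delta(\tilde\mu)=4m^2\,\mathsf EZ(\tilde\mu)^2.\tag{4.1}$$
Let
$$v_q=q/4+(q+3)2^{1-q}.$$

**Theorem 4.1.** *Consider Model 2.1 under Assumption 3.1.*

*(a) For fixed $q\ge0$, $\sup_{\mathcal P_n}\Delta(\hat\mu_q)/\log h\to8v_q$. The ratio $\Delta(\hat\mu_q)/\log h$ converges to $8v_q$ along crowded sequences and to $2q$ along separated sequences.*

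*(b) For every sequence of translation equivariant estimators,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P_n}\frac{\Delta(\tilde\mu)}{\log h}\ \ge\ \frac{128\pi}{9\sqrt3}-\frac{96}{5}=6.59\ldots$$

Table 4.1 lists the worst-case constants. Since $8v_q>2q$, the minimum over all $q$ is at $q=5$.

| $q$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $8v_q$ | 48 | 34 | 24 | 18 | 15 | 14 | 14.25 | 15.25 |

Table 4.1: Worst-case deficiency of $\hat\mu_q$, in units of $\log h$.

### 4.2 The size of the t-test

Let $\mathsf t_q=h^{1/2}(\hat\mu_q-\mu)/\hat\sigma_q$.

**Theorem 4.2.** *Consider Model 2.1 under Assumption 3.1. For fixed $q\ge0$, $z>0$ and $c\ge0$,*
$$\sup_{\mathsf P\in\mathcal P_n}\mathsf P\{|\mathsf t_q|>z(1+cm^2/h)^{1/2}\}=2\bar\Phi(z)+z\varphi(z)(4v_q+q-c)\frac{m^2}{h}+o\Big(\frac{m^2}{h}\Big).$$
*The same expansion holds for the rejection probability along any crowded sequence.*

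The choice $c=4v_q+q$ removes the leading size distortion. This gives $c=24$ for $q=0$ and $c=12$ for $q=5$.

Table 4.2 compares the first two terms of the expansion, for $q=c=0$ and $z=1.96$, with the published simulations. The expansion overshoots in small samples and agrees closely in the larger ones.

| $n$ | 25 | 100 | 400 | 1600 |
|---|---|---|---|---|
| BJN, Table 7.2, DGP1 | 0.255 | 0.180 | 0.110 | 0.071 |
| Theorem 4.2 | 0.422 | 0.223 | 0.114 | 0.071 |

Table 4.2: Rejection frequency of the nominal 5% LTS test, with $h=0.8n$.

## 5 Extension to regression

Let $y_i=\beta'x_i+\sigma\varepsilon_i$, with errors as in Model 2.1 and deterministic regressors of fixed dimension. Let $\hat\beta_q$ be an LTS estimator with sub-sample size $h-q$. Let $\hat\beta_\zeta$ be least squares on $\zeta$, and let $\bar x_\zeta$ be the average 'good' regressor.

**Assumption 5.1.** *The first entry of $x_i$ is 1, and $\max_i\|x_i\|$ is bounded in $n$. There exist $\lambda_0<2\lambda-1$ and $c_0>0$ such that $\sum_{i\in T}x_ix_i'$ has all eigenvalues at least $c_0n$ whenever $|T|\ge\lambda_0n$.*

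**Theorem 5.1.** *Suppose Assumptions 3.1, 5.1, and fix $q\ge0$. For every sequence of models, LTS retains $O_P(1)$ 'outliers' and $(\hat\beta_q-\hat\beta_\zeta)/\sigma=O_P(m/h)$. Further, Theorem 3.1 holds with $Z(\hat\mu_q)$ replaced by*
$$Z=h\,\bar x_\zeta'(\hat\beta_q-\hat\beta_\zeta)/(2m\sigma).$$

Thus the same coin tossing law governs the fitted value at the centre of the 'good' regressors.

## 6 Discussion

*Extra trimming as insurance.* When the 'outliers' are separated, $\hat\mu_0$ loses $o(\log h)$ observations and $\hat\mu_5$ loses about $10\log h$. When they are crowded, the losses are about $48\log h$ and $14\log h$. The advantage of extra trimming is therefore a worst-case advantage. Example 3.1 shows that the worst case occurs for quite ordinary 'outlier' distributions.

*The role of the likelihood.* Maximizing the likelihood over the $\mathsf G_j$ removes all dependence on the positions of the 'outliers'. What remains favours the tightest block, which is systematically tighter than the 'good' block when 'outliers' are nearby. The minimax rule instead balances the two tails from inside the 'good' range.

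*Open problems.* The asymptotic minimax deficiency among equivariant estimators lies between $6.5\log h$ and $14\log h$, and its constant remains unknown. We have also not treated unknown $h$ or the minimax problem for slopes.

## References

Berenguer-Rico, V., Johansen, S., and Nielsen, B. (2023). A model where the least trimmed squares estimator is maximum likelihood. *J. Roy. Statist. Soc. B*, 85:886–912.

Berenguer-Rico, V. and Nielsen, B. (2023). Least trimmed squares asymptotics: Regression with leverage. Nuffield Discussion Paper 2023-W01. Revised as: Least trimmed squares: nuisance parameter free asymptotics. *Econometric Theory*.

Butler, R. (1982). Nonparametric interval and point prediction using data trimmed by a Grubbs-type outlier rule. *Ann. Statist.*, 10:197–204.

Gribkova, N. V. and Helmers, R. (2011). Second order approximations for slightly trimmed sums. arXiv:1104.3347.

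Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.*, 41:783–801.

Huber, P. J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete*, 10:269–278.

Klooster, J. and Nielsen, B. (2025). On (in)consistency of M-estimators under contamination. arXiv:2502.09145.

Rényi, A. (1953). On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.*, 4:191–231.

Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.*, 79:871–880.

Ziv, J. and Zakai, M. (1969). Some lower bounds on signal parameter estimation. *IEEE Trans. Inform. Theory*, 15:386–391.

## A Proofs for the LTS estimators

We work in the regression model of §5. The location-scale model is the case $x_i=1$, where Assumption 5.1 holds with $\lambda_0=c_0=\lambda-1/2$. By equivariance, let $\beta=0$ and $\sigma=1$. Fix $q$ and an arbitrary sequence of models. A statement proved for every sequence holds uniformly over $\mathcal P_n$. Constants $C$ do not depend on $n$, $\zeta$ or the $\mathsf G_j$.

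### A.1 Extreme values

For integers $j\le h$, define
$$M_j^-=-\varepsilon_{(\delta+j)},\qquad M_j^+=\varepsilon_{(\delta+h+1-j)},$$
with value $+\infty$ when the index is outside $1,\dots,n$. Thus $j\ge1$ counts 'good' errors inwards, while $j\le0$ counts 'outliers' outwards.

Mills' ratio gives, uniformly for bounded $u$,
$$h\bar\Phi(m+u/m)\to e^{-u},\qquad h\varphi(m+u/m)/m\to e^{-u}.\tag{A.1}$$
The order statistics of $h$ uniform variables are distributed as the first $h$ partial sums of $h+1$ standard exponentials, divided by the total (Rényi, 1953). Hence, jointly for finitely many $j\ge1$ and both signs,
$$m(M_j^\pm-m)\overset{\mathsf D}{\to}-\log\Gamma_j^\pm,\tag{A.2}$$
where $\Gamma_j^+$ and $\Gamma_j^-$ are the arrival times of two independent unit rate Poisson processes. The same argument applied to $|\varepsilon_i|$ shows, for fixed $j$,
$$a_j=m+O_P(1/m),\qquad (a_j-a_{j+1})^{-1}=O_P(m).\tag{A.3}$$
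Since $N=O_P(1)$, (A.3) holds simultaneously for $j\le N+q+1$.

Let $\Omega$ be the event on which
$$\sum_{i\in\zeta}\varepsilon_i^2\le2h,\quad 0.95m\le M_1^\pm\le5m,\quad \sum_{i\in\zeta}1_{(|\varepsilon_i|>0.9m)}\le h^{1/4},\quad\Big\|\sum_{i\in\zeta}x_i\varepsilon_i\Big\|\le C_0mh^{1/2},$$
where $C_0=5(\dim x)^{1/2}\max_i\|x_i\|$. Let $M_*=\min(M_1^+,M_1^-)$. Let $N_*$ be the number of $i\in\zeta$ with $|\varepsilon_i|\ge M_*-1/m$.

**Lemma A.1.** *$\mathsf P(\Omega^c)=O(h^{-20})$, and each moment of $N_*1_\Omega$ is bounded in $n$.*

*Proof.* For fixed $\gamma>0$ we have $\bar\Phi(\gamma m)=h^{-\gamma^2+o(1)}$. Boole's inequality then handles the bound $M_1^\pm\le5m$ and, coordinate by coordinate, the last condition. Next, $\mathsf P(M_1^\pm<0.95m)\le\exp\{-h\bar\Phi(0.95m)\}$. The count in the third condition is binomial with mean $h^{0.19+o(1)}$. Chernoff bounds for this count and for the $\chi^2_h$ sum complete the first claim.

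Let $U=h\bar\Phi(M_*)$, so that $\mathsf P(U>u)\le2e^{-u}$. The normal hazard rate at $x$ is at most $1+\max(x,0)$. Thus, for $m\ge1$ and $0\le x\le5m$, we have $\bar\Phi(x-1/m)\le e^6\bar\Phi(x)$. On $\Omega\cap(U\le u)$, every index counted by $N_*$ therefore has $h\bar\Phi(|\varepsilon_i|)\le e^6u$. The number of indices with that property is binomial with mean at most $2e^6u$. Hence
$$\mathsf P(N_*\ge j,\Omega)\le2e^{-u}+(2e^7u/j)^j.$$
The choice $u=j/(4e^7)$ gives a geometric tail. □

### A.2 The retained observations

Write $b=\hat\beta_q$, and let $\hat\zeta$ be the retained set. Let $r_i=\varepsilon_i-x_i'b$ and $\eta=\max_i|x_i'b|$, and put $RSS=\sum_{i\in\hat\zeta}r_i^2$. The set $\hat\zeta$ holds the $h-q$ smallest absolute residuals. If $k=|\hat\zeta\setminus\zeta|$, then $|\zeta\setminus\hat\zeta|=k+q$. Let $\mathcal S$ be the union of these two differences.

**Lemma A.2.** *For large $n$:*

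*(a) $RSS\le\sum_{i\in\zeta}\varepsilon_i^2$ and $\|b\|^2\le Cn^{-1}\sum_{i\in\zeta}\varepsilon_i^2$.*

*(b) On $\Omega$, we have $\eta\le Cmh^{-1/2}$, $k\le N_*$ and $|r_i|\le6m$ for $i\in\mathcal S$.*

*(c) $|\mathcal S|=O_P(1)$, and $|r_i|=m\{1+o_P(1)\}$ uniformly in $i\in\mathcal S$.*

*Proof.* (a) Compare with the coefficient zero and any $(h-q)$-subset of $\zeta$ to get the first bound. The set $\hat\zeta\cap\zeta$ has at least $2h-n-q\ge\lambda_0n$ elements. Therefore
$$c_0n\|b\|^2\le\sum_{i\in\hat\zeta\cap\zeta}(x_i'b)^2\le2RSS+2\sum_{i\in\zeta}\varepsilon_i^2.$$

(b) On $\Omega$, part (a) gives $\eta\le C$. Suppose $k\ge1$, and take $i\in\zeta\setminus\hat\zeta$ and $j\in\hat\zeta\setminus\zeta$. Then $|r_j|\le|r_i|$ and $|\varepsilon_j|\ge M_*$, so that
$$M_*-2\eta\le|\varepsilon_i|\le a_1,\qquad M_*\le|\varepsilon_j|\le a_1+2\eta.\tag{A.4}$$
In particular $|\varepsilon_i|>0.9m$, so that $k+q\le h^{1/4}$. If $k=0$, then $\mathcal S$ consists of $q$ 'good' indices. In both cases, $|\mathcal S|\le2h^{1/4}$, and $|\varepsilon_i|,|r_i|\le6m$ on $\mathcal S$. The normal equations now give
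$$c_0n\|b\|\le\Big\|\sum_{i\in\hat\zeta}x_i\varepsilon_i\Big\|\le C_0mh^{1/2}+Cmh^{1/4}.$$
This bounds $\eta$. In particular $2\eta\le1/m$, so (A.4) gives $k\le N_*$.

(c) The first claim follows from (b) and Lemma A.1. For the second, use (A.4) if $k\ge1$. If $k=0$, the $q$ omitted 'good' errors have absolute values between $a_q-2\eta$ and $a_1$. Apply (A.2), (A.3). □

Let $J$ be the number of trimmed observations with a negative residual, minus $\delta$. In the location-scale model, the LTS block starts at $y_{(\delta+J+1)}$.

**Lemma A.3.** *With probability tending to one, the following hold.*

*(a) If $N<q$, then $J$ is the number of negative signs among $s_1,\dots,s_q$.*

*(b) If $N\ge q$ and $s_1=-1$, then $q\le J\le N$. Further, $J=N$ for a crowded sequence and $J=q$ for a separated sequence.*

*(c) If $N\ge q$ and $s_1=1$, then (b) holds with $J$ replaced by $q-J$.*

*Proof.* Let $g=h-q$ and $d=\delta+J$. Let $\tau$ be the largest retained absolute residual. It is positive almost surely, since more than $\dim x$ 'good' observations are retained. Among the ordered residuals, the first $d$ are at most $-\tau$, the next $g$ lie in $[-\tau,\tau]$, and the rest are at least $\tau$. Thus, for $1\le l\le n-g$, the sum $r_{(l)}+r_{(l+g)}$ is non-negative if $d<l$ and non-positive if $d\ge l$.

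Take $l=\delta+j$ and use $|r_{(l)}-\varepsilon_{(l)}|\le\eta$. We get
$$M_j^->M_{q+1-j}^++2\eta\ \Rightarrow\ J\ge j,\qquad M_j^-<M_{q+1-j}^+-2\eta\ \Rightarrow\ J<j.\tag{A.5}$$
This remains true when one of the two terms is infinite, since $0\le d\le n-g$. By (A.3) and Lemma A.2(b), we may assume that $a_j-a_{j+1}>4\eta$ for $j\le N+q+1$.

(a) Let $B$ be the number of negative signs among $s_1,\dots,s_q$, so that $1\le B\le q-1$. Then $M_B^-,M_{q-B}^+\ge a_q$, while $M_{B+1}^-,M_{q+1-B}^+\le a_{q+1}$. Apply (A.5) with $j=B$ and $j=B+1$.

(b) Here $M_N^-=a_N$, $M_1^+=a_{N+1}$ and $M_{N+1}^-\le a_{N+2}$. Since $M_q^-\ge a_N$, (A.5) with $j=q$ gives $J\ge q$. Since $M_{q-N}^+\ge a_{N+1}$, it gives $J\le N$ with $j=N+1$.

For a crowded sequence, $M_{q+1-N}^+=a_{N+1}+o_P(1/m)$, as $N=O_P(1)$. By (A.3), this is below $a_N-2\eta$ with probability tending to one. Taking $j=N$ gives $J\ge N$.

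For a separated sequence, $m(M_0^+-a_1)$ diverges in probability, while $M_{q+1}^-\le a_1$. Taking $j=q+1$ gives $J\le q$.

(c) Change the signs of all errors. This replaces $J$ by $q-J$. □

*Proof of Theorems 3.1 and 5.1.* Subtracting the normal equations for $\zeta$ and $\hat\zeta$ gives
$$\sum_{i\in\zeta}x_ix_i'(b-\hat\beta_\zeta)=\sum_{j\in\hat\zeta\setminus\zeta}x_jr_j-\sum_{i\in\zeta\setminus\hat\zeta}x_ir_i.\tag{A.6}$$
Lemma A.2(c) shows that $k=O_P(1)$ and $b-\hat\beta_\zeta=O_P(m/h)$.

The first coordinate on the left of (A.6) is $2mZ$. On $\Omega$, for large $n$, each 'outlier' residual has the sign of its error. Hence the number of negative residuals in $\zeta\setminus\hat\zeta$ exceeds that in $\hat\zeta\setminus\zeta$ by $J$. For positive residuals, the excess is $q-J$. By Lemma A.2(c), the first coordinate on the right is $m(2J-q)+o_P(m)$. Thus
$$Z=J-q/2+o_P(1).$$
Parts (a)–(c) of Theorem 3.1 now follow from Lemma A.3. That lemma also shows, with probability tending to one, that $|J-q/2|\le q/2-1$ if $N<q$ and $|J-q/2|\ge q/2$ if $N\ge q$. Since $\mathsf P(N\ge q)=2^{1-q}$, part (d) follows. □

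### A.3 Moments and size

We return to the location-scale model. Let $Z=Z(\hat\mu_q)$, let $\bar\varepsilon$ be the average 'good' error, and put $Y=(RSS-\sum_{i\in\zeta}\varepsilon_i^2)/m^2$.

**Lemma A.4.** *$\mathsf EZ^4$ and $\mathsf EY^2$ are bounded, and $\mathsf EY\to-q$.*

*Proof.* We have
$$m^2Y=hb^2-2hb\bar\varepsilon+\sum_{j\in\hat\zeta\setminus\zeta}r_j^2-\sum_{i\in\zeta\setminus\hat\zeta}r_i^2.\tag{A.7}$$
On $\Omega$, Lemma A.2(b) and (A.6), (A.7) give $|Z|+|Y|\le C(1+N_*)$. Lemma A.1 bounds the moments on this event.

Let $V=h^{-1}\sum_{i\in\zeta}\varepsilon_i^2$, which has bounded moments. Lemma A.2(a) gives $|Z|\le ChV^{1/2}$ and $|Y|\le ChV$. By the Cauchy–Schwarz inequality, the contributions from $\Omega^c$ are at most $Ch^4\mathsf P(\Omega^c)^{1/2}$, which vanishes.

Finally, $b=\bar\varepsilon+2mZ/h=O_P(h^{-1/2})$. Lemma A.2(c) and (A.7) then give $Y=-q+o_P(1)$. Convergence of the mean follows by uniform integrability. □

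*Proof of Theorem 4.1(a).* First, $\mathsf ED_0^2=\mathsf EN^2=6=v_0$. Let $q\ge1$. The sum $\frac12\sum_{i\le q}s_i$ has second moment $q/4$, and its square is $q^2/4$ when $N\ge q$. Given $N\ge q$, the variable $N-q$ has mean 1 and second moment 3. Thus
$$\mathsf ED_q^2=q/4+2^{1-q}\,\mathsf E\{(N-q)^2+q(N-q)\mid N\ge q\}=v_q.$$
By Lemma A.4, $Z^2$ is uniformly integrable. Theorem 3.1 then gives $\limsup\mathsf EZ^2\le v_q$ for every sequence. The limit is $v_q$ for crowded sequences and $q/4$ for separated sequences. Apply (4.1) and $m^2/\log h\to2$. □

*Proof of Theorem 4.2.* Let $A=2mZ/h^{1/2}$ and $S=\hat\sigma_q^2(1+cm^2/h)$. The test rejects when $|h^{1/2}\bar\varepsilon+A|>zS^{1/2}$. As in §4.1, $h^{1/2}\bar\varepsilon$ is standard normal and independent of $(A,S)$. The rejection probability is therefore $\mathsf E\psi(A,S)$, where
$$\psi(a,w)=\bar\Phi(zw^{1/2}-a)+\bar\Phi(zw^{1/2}+a).$$
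This function is bounded, even in $a$, and smooth near $(0,1)$. Hence, for all $a$ and all $w\ge0$,
$$|\psi(a,w)-2\bar\Phi(z)-z\varphi(z)\{a^2-(w-1)\}|\le C\{a^4+(w-1)^2\}.$$
Now $(h-q)\hat\sigma_q^2=\sum_{i\in\zeta}\varepsilon_i^2+m^2Y$. Lemma A.4 gives
$$\mathsf E(S-1)=(c-q)m^2/h+o(m^2/h),\qquad\mathsf E(S-1)^2=O(1/h),\qquad\mathsf EA^4=O(m^4/h^2).$$
The last two quantities are $o(m^2/h)$. Insert $\mathsf EA^2=4m^2\mathsf EZ^2/h$ and use the limits for $\mathsf EZ^2$ found above. □

## B Proofs of the lower bounds

### B.1 A least favourable family

Fix an integer $R\ge1$ and let $K=\lfloor(n-h)/R\rfloor$, so that $K\to\infty$. Let $\rho_1,\rho_2,\dots$ be the periodic sequence $R,R-1,\dots,1,R,R-1,\dots$. For $j=0,\dots,K$, define a distribution $\mathsf Q_j$ as follows.

Let $\mu=0$ and $\sigma=1$, and draw $h$ 'good' observations. Place $jR$ 'outliers' on the left and the remaining ones on the right. On each side, the successive spacings outwards from the extreme 'good' observation are exponential with rates $m\rho_1,m\rho_2,\dots$. All spacings are independent of each other and of the 'good' observations. Finally, permute the $n$ labels at random.

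Given the spacings and the permutation, this is a member of $\mathcal P_n$ with each $\mathsf G_i$ degenerate at a non-zero point. Thus any risk under $\mathsf Q_j$ is at most the supremum of that risk over $\mathcal P_n$.

Let $f_j$ be the Lebesgue density of the data under $\mathsf Q_j$. It equals $h!/n!$ times the product of the normal densities of $y_{(jR+1)},\dots,y_{(jR+h)}$ and the exponential densities of the outer spacings. Define the statistics
$$\theta_j=\frac1{2m}\sum_{i=1}^hy_{(jR+i)},$$
which increase in $j$. Under $\mathsf Q_j$, we have $Z(\tilde\mu)=w-\theta_j$, where $w=h\tilde\mu/(2m)$.

**Lemma B.1.** *Under $\mathsf Q_j$, the distribution of $(f_{j+1}/f_j,\ f_{j-1}/f_j,\ \theta_{j+1}-\theta_j)$ is the same for all $1\le j\le K-1$. It converges to that of*
$$\big\{(\Gamma_1^+/\Gamma_{R+1}^-)^R,\ (\Gamma_1^-/\Gamma_{R+1}^+)^R,\ R\big\}.$$

*Proof.* A full block of spacings formed by $z_0<z_1<\dots<z_R$ has density
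$$\prod_{i=1}^Rm\rho_ie^{-m\rho_i(z_i-z_{i-1})}=R!\,m^R\exp\Big\{-m\sum_{i=1}^R(z_i-z_0)\Big\}.$$
Let $W(z_0,\dots,z_R)$ be $\prod_{i=1}^Rh\varphi(z_i)$ divided by this density. Put $W_l^\pm=W(M_l^\pm,M_{l-1}^\pm,\dots,M_{l-R}^\pm)$.

Passing from $j$ to $j+1$ turns the first block of right 'outliers' into 'good' observations. It also turns the $R$ smallest 'good' observations into a block of left 'outliers'. By periodicity, all other spacings keep their rates. The passage to $j-1$ is symmetric. Hence
$$\frac{f_{j+1}}{f_j}=\frac{W_1^+}{W_{R+1}^-},\qquad\frac{f_{j-1}}{f_j}=\frac{W_1^-}{W_{R+1}^+},\qquad\theta_{j+1}-\theta_j=\frac1{2m}\sum_{i=1}^R(M_{1-i}^++M_i^-).$$
These expressions involve only the 'good' errors and the first block on each side, whose distribution does not depend on $j$.

If $z_i=m+u_i/m$ with bounded $u_i$, then (A.1) gives
$$W(z_0,\dots,z_R)=\frac{1+o(1)}{R!}\prod_{i=1}^Re^{-u_i}e^{u_i-u_0}=\frac{1+o(1)}{R!}\,e^{-Ru_0}.$$
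The variables $m(M_l^\pm-m)$ are $O_P(1)$ for $1-R\le l\le R+1$, by (A.2) and the choice of rates. The result now follows from (A.2). □

### B.2 The minimax theorem

*Proof of Theorem 3.2.* Since $(R-1)/2<t<R/2$, the claim for $\hat\mu_{R+1}$ is Theorem 3.1(d). The claim for $\hat\mu_0$ follows from Theorem 3.1(a,b), because $|D_0|=N$ and $\mathsf P(N>t)=2^{-\lfloor t\rfloor}$.

For the lower bound, take any estimator and define the events
$$\mathcal A_j=\{|w-\theta_j|\le t,\ \theta_{j+1}-\theta_j>2t\},\qquad1\le j\le K-1.$$
They are disjoint, since $\theta_j$ increases in $j$. A maximizer of $f_j$ over $0\le j\le K$ is either an end point or a local maximizer. Therefore
$$\sum_{j=1}^{K-1}\mathsf Q_j(\mathcal A_j)\le\int\max_{0\le j\le K}f_j\le2+\sum_{j=1}^{K-1}\mathsf Q_j(f_{j+1}\le f_j,\ f_{j-1}\le f_j).\tag{B.1}$$
By Lemma B.1, the summands on the right are equal and converge to
$$\mathsf P(\Gamma_1^+\le\Gamma_{R+1}^-,\ \Gamma_1^-\le\Gamma_{R+1}^+).$$
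This event fails exactly when the first $R+1$ arrivals of the two merged Poisson processes all come from the same process. Its probability is therefore $1-2^{-R}$.

Since $R>2t$, Lemma B.1 also gives $\mathsf Q_j(\theta_{j+1}-\theta_j\le2t)\to0$ uniformly in $j$. Dividing (B.1) by $K-1$ yields
$$\inf_{\mathsf P\in\mathcal P_n}\mathsf P\{|Z(\tilde\mu)|\le t\}\le\frac1{K-1}\sum_{j=1}^{K-1}\mathsf Q_j(|w-\theta_j|\le t)\le1-2^{-R}+o(1).$$
The remainder does not depend on the estimator. □

*Proof of Corollary 3.3.* An estimator of $\zeta$ defines an estimator of $\mu$ by averaging, and $Z=0$ when the estimated set is correct. Theorem 3.2 with $t<1/2$ therefore gives the upper bound $1/2$. The enlarged LTS block equals the 'good' block exactly when $J=1$ for $q=2$. By Lemma A.3, this agrees with the event $N=1$ with probability tending to one, and $\mathsf P(N=1)=1/2$. For $q=0$ and a crowded sequence, the same lemma gives $|J|=N\ge1$ with probability tending to one. □

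### B.3 The deficiency bound

*Proof of Theorem 4.1(b).* We first show that, for every real $w$,
$$\sum_{j=0}^Kf_j(w-\theta_j)^2\ge\sum_{j=0}^{K-1}(\theta_{j+1}-\theta_j)^2\frac{f_jf_{j+1}}{f_j+f_{j+1}}.\tag{B.2}$$
Moving $w$ to the nearest point of $[\theta_0,\theta_K]$ does not increase the left side. So suppose $\theta_l\le w\le\theta_{l+1}$. Minimizing over $w$ shows that terms $l$ and $l+1$ on the left together dominate term $l$ on the right. For $j<l$, term $j$ on the left is at least $f_j(\theta_{j+1}-\theta_j)^2$, which dominates term $j$ on the right. Likewise, for $j>l+1$, term $j$ on the left dominates term $j-1$ on the right. This proves (B.2).

Integrate (B.2), drop the term $j=0$ on the right, and divide by $K+1$. Lemma B.1 and Fatou's lemma give
$$\liminf_{n\to\infty}\ \sup_{\mathcal P_n}\mathsf EZ(\tilde\mu)^2\ge R^2\,\mathsf E\frac{(\Gamma_1^+)^R}{(\Gamma_1^+)^R+(\Gamma_{R+1}^-)^R}.$$

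Take $R=3$. The ratio $\Gamma_1^+/(\Gamma_1^++\Gamma_4^-)$ has density $4(1-u)^3$ on $(0,1)$. With $p=u(1-u)$, the bound becomes
$$36\int_0^1\frac{p^3}{1-3p}\,du=36\int_0^1\Big\{\frac1{27(1-3p)}-\frac{p^2}3-\frac p9-\frac1{27}\Big\}du=\frac{16\pi}{9\sqrt3}-\frac{12}5.$$
Here we used $\int_0^1(1-3p)^{-1}du=4\pi/(3\sqrt3)$, $\int_0^1p\,du=1/6$ and $\int_0^1p^2du=1/30$. The result follows from (4.1), since $4m^2/\log h\to8$. □
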